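# How Far Must a Platform Look? Near-Optimal Local Scores for Identifying Refund Hunters

Claude

*Autonomous unpublished manuscript*

## Abstract

A delivery platform that receives a report of a missing order cannot see who is responsible. Yu, Agarwal, and Ma (2026) model this problem and prove that one iteration of belief propagation (BP) is nearly optimal when drivers have many orders. We remove the need for many orders, keeping their assumptions that matching is independent of types and that the parameters are known.

On every order graph, scores that read only the orders within distance $r$ of an agent match the full Bayesian posterior with expected error $O(\sqrt{\lambda/r})$, averaged over agents. Here $\lambda$ is the expected number of reports per agent. If no pair of agents shares two orders, error $O(\sqrt{\log r/r})$ is attainable whatever the order counts. Hence BP is asymptotically Bayes-optimal, on average over agents and for all parameter values, in locally tree-like markets with bounded mean order count. Under uniformly random matching with finite second moments, its large-market excess error decays exponentially in the number of iterations. Finally, if $\lambda$ is bounded or no pair is repeated, the posterior scores can be approximated to any fixed average accuracy in linear time, even on graphs with many short cycles.

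## 1 Introduction

When a meal is reported missing, suspicion falls on both the customer and the driver. How much each should bear depends on their other orders. The meaning of those orders depends in turn on the people involved in them, and so on through the market. In principle, the best assessment of one customer requires the order history of a whole city.

Yu et al. [2026] formalize this problem. They note that the Bayesian posterior is a sum of exponentially many terms, and propose BP in its place. Their main theorem concerns one iteration. With high probability, a driver's score is close to the driver's type, and a customer's score is close to that of an oracle who knows all driver types. Both errors are exponentially small in the number of orders per driver. This leaves two questions open.

- *Markets with few orders.* At fixed order counts the bound is a fixed number, possibly larger than one, and it does not improve with further iterations. Does BP then approach the best possible accuracy, or does the history hold information that BP never reaches?
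- *Markets with short cycles.* Neighbors are served by the same drivers, so BP can count evidence more than once. Can some other efficient method match the posterior?

### 1.1 Our Results

We answer both questions, measuring error in expectation and on average over agents.

**Model.** Each agent is independently strategic or straightforward. An order is reported if a strategic customer lies, a strategic driver keeps it, or a third party takes it. We assume throughout that matching is independent of types and, except in Corollary 1, that the parameters are known. Our benchmark is the posterior given the entire history. No score is closer in mean square to the true types or to the oracle.

**Main Results.** Our first result (Theorem 1) is that the posterior is local on every order graph. Scores that look $r$ steps away from each agent have average error at most $\sqrt{\omega\lambda/r}$, where $\omega$ is an explicit function of the defect probabilities. No lower bound on order counts is needed, and cycles and repeated orders are allowed. Without repeated orders, we also obtain a bound that does not depend on the graph at all.

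Our second result (Theorem 2) concerns the BP algorithm of Yu et al. Its excess mean squared error after $t$ iterations is at most $\sqrt{\omega\lambda/(2t-1)}$ plus the fraction of agents with a cycle nearby. In large uniformly matched markets with finite second moments, the excess error is at most $\tanh(\omega/4)^{2t-o(t)}$. The base of this exponential does not depend on the order counts.

Our third result (Theorem 3) is a randomized algorithm that approximates the posterior scores to any fixed average accuracy. It runs in linear time if $\lambda$ is bounded or no pair is repeated.

The main new ingredient is a stability inequality (Proposition 1). After relabeling the drivers, the posterior is a ferromagnetic Ising model. A general ferromagnet can have two very different phases of almost equal free energy, so nearly optimizing the free energy need not determine the marginals. We show that it does determine them when the ferromagnet is a posterior under an independent prior.

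### 1.2 Related Work

**Fraud detection and crowdsourcing.** The closest work is Yu et al. [2026], and we know of no stronger guarantee for their model. Pandit et al. [2007] apply BP to auction fraud. In crowdsourcing, Karger et al. [2011] analyze message passing, and Ok et al. [2016] prove BP optimal under conditions on the degrees.

**Belief propagation and local inference.** For the symmetric two-community block model, Mossel et al. [2016] prove that a suitably initialized BP is optimal at high signal strength. Yu and Polyanskiy [2022] prove the underlying fixed-point uniqueness at all signal strengths. These results concern a different, symmetric observation model.

For general pairwise observations, El Alaoui and Montanari [2019] show that posterior marginals are local on a broad class of amenable graphs when a few labels are revealed. They also show that locality can fail on random regular graphs. We treat one observation model, but need neither amenability nor revealed labels.

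**Ferromagnets.** In the worst case, approximate counting for ferromagnets with mixed fields is equivalent to #BIS [Goldberg and Jerrum, 2007]. Liu and Yin [2026] count and sample such models on $N$ variables in time $\exp(\widetilde O(N^{1/3}))$. Their guarantee holds for every history, whereas our linear-time guarantee is an average. We use their concave relaxation (Claim 2), which combines a perturbation identity of Hazan and Jaakkola [2012] with the Lovász extension.

**Other tools.** We optimize the relaxation by the methods of Chambolle and Pock [2011] and, as Liu and Yin do, Nemirovski et al. [2009]. Evaluating gradient iterates only on demand is an idea from multistage optimization [Cetin et al., 2025, Zhang and Jaillet, 2025]. Proposition 1 is a transport–entropy inequality in the spirit of Marton [1986]. Its max–min coupling is the one behind the proof of the four functions theorem by Gozlan et al. [2019]. In Theorem 2 we bound squared covariances by covariances, following Krzakala et al. [2010].

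## 2 Preliminaries

In this section we recall the model and the BP algorithm of Yu et al. [2026], and define local scores.

**Model.** Let $\mathcal A$ be the set of all $N$ customers and drivers. The *order graph* $G=(\mathcal A,E)$ is the bipartite multigraph with one edge per order. We write $e=ij$ for an order of customer $i$ and driver $j$. Agent $a$ has $d_a\ge1$ orders and a type $x_a\in\{0,1\}$, where $1$ means strategic. Types are independent, with mean $\phi$ for customers and $\psi$ for drivers. Given the types, each order $ij$ is reported independently with probability $\rho(x_i,x_j)$, where
$$\rho(x,y)=1-(1-\alpha x)(1-\beta y)(1-\gamma).$$
The parameters $\alpha,\beta,\gamma,\phi,\psi\in(0,1)$ are arbitrary. The history $\mathcal H$ lists the outcomes of all orders. Define
$$\xi=\rho(\phi,\psi),\qquad \lambda=\frac{\xi|E|}{N},\qquad \omega=\log\frac{\rho(1,0)\rho(0,1)}{\rho(0,0)\rho(1,1)}.$$
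Thus $\xi|E|$ is the expected number of reports. We have $\omega>0$, because $\rho(1,0)\rho(0,1)-\rho(0,0)\rho(1,1)=\alpha\beta(1-\gamma)$.

**Assumptions.** We keep the labels used by Yu et al.

- (A1) The graph $G$ is independent of the types. We condition on $G$ unless it is said to be random.
- (A2) The graph $G$ has no parallel edges.
- (A3) The algorithms are given the true parameters.

**Bayesian Benchmark.** Let $\pi$ be the law of the types given $\mathcal H$, and let $\pi_a=\mathbb P(x_a=1\mid\mathcal H)$. The oracle score $p_i^\star$ of a customer conditions on all driver types as well. By the tower property, any score $s$ computed from $\mathcal H$ satisfies
$$\begin{aligned}\mathbb E(s-x_a)^2&=\mathbb E(s-\pi_a)^2+\mathbb E(\pi_a-x_a)^2,\\ \mathbb E(s-p_i^\star)^2&=\mathbb E(s-\pi_i)^2+\mathbb E(\pi_i-p_i^\star)^2.\end{aligned}$$
So the distance to the posterior is exactly the avoidable part of both errors studied by Yu et al.

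This distance also controls classification. Suppose that flagging a strategic agent earns $1-c$ and flagging a straightforward one costs $c$. Flagging when $s>c$ then loses at most $\mathbb E|s-\pi_a|$ against the best rule, since $|\pi_a-c|\le|s-\pi_a|$ whenever the two rules disagree.

**Local Scores.** Let $\mathcal H_r(a)$ consist of the orders with an endpoint at distance less than $r$ from $a$, together with their outcomes. A score for $a$ is *$r$-local* if it uses no other outcome. Among such scores, $\pi_a^{[r]}=\mathbb P(x_a=1\mid\mathcal H_r(a))$ is the closest in mean square to $\pi_a$, to $x_a$ and to the oracle.

**Belief Propagation.** Let $\Lambda_e=\rho$ if order $e$ is reported, and $\Lambda_e=1-\rho$ otherwise. BP starts from $p^{(0)}_{i,-j}=\phi$ and computes
$$\operatorname{logit}q_j^{(t)}=\operatorname{logit}\psi+\sum_{e=ij}\log\frac{\Lambda_e(p^{(t-1)}_{i,-j},1)}{\Lambda_e(p^{(t-1)}_{i,-j},0)},\qquad 
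\operatorname{logit}p_i^{(t)}=\operatorname{logit}\phi+\sum_{e=ij}\log\frac{\Lambda_e(1,q^{(t)}_{j,-i})}{\Lambda_e(0,q^{(t)}_{j,-i})}.$$
Each sum runs over the orders of the agent being scored. The messages $q^{(t)}_{j,-i}$ and $p^{(t)}_{i,-j}$ are given by the same formulas without the orders between $i$ and $j$. We write $s_a^{\mathrm{BP}(t)}$ for the score of agent $a$ after $t$ iterations, with no early stopping.

**Example 1.** The synthetic economy of Yu et al. has $310{,}000$ agents, five million orders, $\phi=\psi=0.1$ and $(\alpha,\beta,\gamma)=(0.05,0.02,0.003)$. There $\omega\approx1.73$, $\omega\lambda\approx0.28$ and $\tanh^2(\omega/4)\approx0.17$.

## 3 A Local Scoring Algorithm

In this section we construct local scores and state our guarantees.

Set $\sigma_a=x_a$ for customers and $\sigma_a=1-x_a$ for drivers. Let $E^+$ be the set of reported orders, let $R=|E^+|$, and let $R_a$ count the reported orders of $a$. For $y\in\mathbb R^{\mathcal A}$ and $e=ij\in E^+$, put $(Dy)_e=y_i-y_j$. With $J=\omega/2$, the posterior law of $\sigma$ is (Claim 1)
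$$\mu(\sigma)=\frac{e^{f(\sigma)}}{Z},\qquad f(\sigma)=\sum_a b_a\sigma_a-J\sum_{e\in E^+}|(D\sigma)_e|.\tag{1}$$
The *fields* of a customer $i$ and a driver $j$ are
$$\begin{aligned}b_i&=\operatorname{logit}\phi+(d_i-R_i)\log(1-\alpha)+R_i\Big(J+\log\tfrac{\rho(1,1)}{\rho(0,1)}\Big),\\ b_j&=-\operatorname{logit}\psi-(d_j-R_j)\log(1-\beta)+R_j\Big(J+\log\tfrac{\rho(0,0)}{\rho(0,1)}\Big).\end{aligned}\tag{2}$$
We call any law of the form (1), with arbitrary real fields, a *ferromagnet*.

Number the agents $1,\dots,N$ in any way. Let $L_1,\dots,L_N$ be independent standard logistic variables, and let $\mathbb E_L$ denote expectation over them alone. Following Liu and Yin [2026], a *guide* is a vector $Y$ in which each $Y_a\in[0,1]$ is a function of $L_{\le a}=(L_1,\dots,L_a)$. Its value is
$$\Phi(Y)=\mathbb E_L\Big[\sum_a(b_a+L_a)Y_a-J\sum_{e\in E^+}|(DY)_e|\Big].$$
The function $\Phi$ is concave, and it is maximized by a guide that samples from $\mu$ (Claim 2). Algorithm 1 takes $r$ primal–dual steps towards this maximum. Its iterates are functions of $L$. Section 3.3 gives a variant that can be evaluated efficiently.

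---

**Algorithm 1** Local scores

**Input:** the fields $b$, the reported orders $E^+$, the coupling $J$, and a radius $r$.

1. Set $Y_a^0=1/2$, $W_e^0=0$ and $c_a=(b_a+L_a)/J$.
2. For $k=0,\dots,r-1$, and for all $a\in\mathcal A$ and $e\in E^+$, set
$$\begin{aligned}Y_a^{k+1}&=\operatorname{clip}_{[0,1]}\Big(Y_a^k+\frac{c_a-\mathbb E_L[(D^\top W^k)_a\mid L_{\le a}]}{2R_a}\Big),\\ W_e^{k+1}&=\operatorname{clip}_{[-1,1]}\Big(W_e^k+\big(D(2Y^{k+1}-Y^k)\big)_e\Big).\end{aligned}$$
 If $R_a=0$, use $Y_a^{k+1}=\mathbf 1\{c_a>0\}$ instead.
3. Let $\bar Y=\frac1r\sum_{k=1}^rY^k$.

**Output:** $s_a=\mathbb E_L\bar Y_a$ for customers and $s_a=1-\mathbb E_L\bar Y_a$ for drivers.

---

### 3.1 Optimality of Local Scores

**Theorem 1 (Locality).** *Assume (A1) and (A3). Let $G$ be any order graph and let $r\ge1$.*

*(a) The scores of Algorithm 1 are $r$-local and satisfy*
$$\sum_a\big(\mathbb E|s_a-\pi_a|\big)^2\le\frac{\omega\xi|E|}{r}.$$
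*Consequently,*
$$\frac1N\sum_a\mathbb E\big(\pi_a^{[r]}-\pi_a\big)^2\le\frac1N\sum_a\mathbb E|s_a-\pi_a|\le\sqrt{\frac{\omega\lambda}{r}}.\tag{3}$$

*(b) Assume also (A2), and let $g=\min\{\rho(1,\psi)-\rho(0,\psi),\ \rho(\phi,1)-\rho(\phi,0)\}$. For any fixed $S\subseteq\mathcal A$, let $E_S$ be the set of orders with no endpoint in $S$. There are $(r+1)$-local scores with*
$$\sum_a\big(\mathbb E|s_a-\pi_a|\big)^2\le\frac{\omega\xi|E_S|}{r}+(1+\omega)\sum_{a\in S}d_ae^{-g^2d_a/2}.\tag{4}$$
*For $r\ge2$, a suitable choice of $S$ gives*
$$\frac1N\sum_a\mathbb E|s_a-\pi_a|\le\frac1g\sqrt{\frac{5(1+\omega)\log r}{r}}.$$

If $S$ is the set of drivers, the first term of (4) vanishes. What remains is exponentially small in the drivers' order counts, which is the regime of Yu et al. Moreover, their one-iteration scores are $2$-local. So for $r\ge2$ and for each agent separately, $\pi_a^{[r]}$ is at least as close in mean square to the type and to the oracle as their score is. The new feature is that the avoidable error tends to zero with $r$ at all order counts, uniformly in the size of the market.

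The proof is in Appendix A.3. The iterations produce a law that is close to the posterior in KL divergence, and the following inequality turns this into accuracy of the scores.

**Proposition 1 (Stability).** *Assume (A1). Let $\nu$ be a random law on $\{0,1\}^{\mathcal A}$, which may depend on the history in any way, and let $\nu_a=\nu(x_a=1)$. Then*
$$\sum_a\big(\mathbb E|\nu_a-\pi_a|\big)^2\le\mathbb E\,D_{\mathrm{KL}}(\nu\,\|\,\pi).$$

Because $\nu$ is arbitrary, the guarantee degrades gradually when the inputs are wrong.

**Corollary 1 (Robustness).** *Assume (A1). Suppose that an adversary flips at most $k$ outcomes. Suppose that Algorithm 1 is then run with parameters in $(0,1)$ under which every type probability and every conditional outcome probability is within a factor $e^{\eta}$ of the truth. With $\kappa=\operatorname{logit}\rho(1,1)-\operatorname{logit}\gamma$, and with $\pi_a$ the correct posterior given the unaltered history,*
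$$\sum_a\big(\mathbb E|s_a-\pi_a|\big)^2\le\frac{(\omega+4\eta)(\xi|E|+k)}{r}+\kappa k+2\eta(N+|E|).$$

### 3.2 Optimality of Belief Propagation

Let
$$\mathrm{err}_t=\frac1N\sum_a\mathbb E\big(s_a^{\mathrm{BP}(t)}-\pi_a\big)^2$$
be the excess mean squared error of BP over the best possible scores. Let $\mathrm{cyc}_t$ be the fraction of agents $a$ for which the orders in $\mathcal H_{2t}(a)$ contain a cycle. Two parallel orders count as a cycle.

By *random matching* we mean a sequence of markets with $N\to\infty$ and prescribed order counts, in which the customers' order slots are matched to the drivers' order slots uniformly at random. We require that the joint law of the side and the order count of a uniformly chosen agent converges, and that the second moment of the order count converges to the finite second moment of the limit. In this setting $\mathrm{err}_t$ also averages over the matching.

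**Theorem 2.** *Assume (A1) and (A3).*

*(a) For every order graph and every $t\ge1$,*
$$\mathrm{err}_t\le\sqrt{\frac{\omega\lambda}{2t-1}}+\mathrm{cyc}_t.$$

*(b) Under random matching, the limit $\varepsilon_t=\lim_{N\to\infty}\mathrm{err}_t$ exists, and*
$$\limsup_{t\to\infty}\frac1t\log\varepsilon_t\le2\log\tanh\frac\omega4<0.$$

By part (a), $\lim_t\limsup_N\mathrm{err}_t=0$ along every sequence of markets in which $|E|/N$ is bounded and each $\mathrm{cyc}_t$ tends to zero. In such markets no method, whatever its running time, has a smaller limiting mean squared error than BP.

Under random matching, agents with the same side and order count are exchangeable. The rate in part (b) therefore holds for each individual agent in any such class of positive limiting frequency.

The proof is in Appendix A.4. Part (a) holds because BP is the best local score on a tree. For part (b), we use Theorem 1 to carry a bound on posterior covariances from the finite market to the limiting tree. There the bound forces the BP errors to contract.

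### 3.3 Running Time

We count arithmetic operations, logarithms, comparisons, memory accesses and uniform random draws at unit cost.

**Theorem 3.** *Assume (A1) and (A3), and let $\varepsilon\in(0,1/2)$. On every order graph, a randomized algorithm outputs scores with $\frac1N\sum_a\mathbb E|s_a-\pi_a|\le\varepsilon$ in time*
$$O(|E|)+N\exp\!\big(O((1+\omega\lambda)^2\varepsilon^{-4})\big).$$
*Under (A2), the exponent can be replaced by $O(\varepsilon^{-4}\log^2(1/\varepsilon))$, with a constant that depends only on the five parameters.*

The proof, in Appendix A.5, replaces the conditional expectations by single samples and evaluates the iterates recursively. The dependence on $\varepsilon$ is too large for practical use. The theorem shows that, at fixed accuracy, neither market size nor short cycles make the Bayesian benchmark intractable.

## 4 Concluding Remarks

In the model of Yu et al. [2026], almost all of the information about a typical agent lies within a bounded distance of that agent. BP extracts it when the market is locally a tree, and a different local method extracts it in general. Neither needs large order counts.

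On general graphs our bounds are averages over agents and decay polynomially in the radius. We do not know whether they hold for each agent, or whether the decay is always exponential. We make no claim that BP itself is optimal when short cycles are common.

# Appendix

## A Proofs

Throughout this appendix, scores and posterior marginals refer to $\sigma$ rather than $x$. Relabeling the drivers changes neither the errors nor the KL divergences.

### A.1 Properties of the Posterior

**Claim 1.** *The posterior law of $\sigma$ is given by (1) and (2).*

*Proof.* The log-prior is affine in $\sigma$. So is the log-likelihood of an unreported order $ij$, which equals
$$\sigma_i\log(1-\alpha)+(1-\sigma_j)\log(1-\beta)+\log(1-\gamma).$$
For a reported order, checking the four values of $(\sigma_i,\sigma_j)$ gives
$$\log\frac{\rho(\sigma_i,1-\sigma_j)}{\rho(0,1)}=\sigma_i\Big(J+\log\tfrac{\rho(1,1)}{\rho(0,1)}\Big)+\sigma_j\Big(J+\log\tfrac{\rho(0,0)}{\rho(0,1)}\Big)-J|\sigma_i-\sigma_j|.$$
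Summing these terms proves the claim. □

The next claim is the variational principle of Liu and Yin [2026]. We include a proof of the form we need.

**Claim 2.** *Let $\mu$ be a ferromagnet.*

*(i) A $\{0,1\}$-valued guide $X$ with law $\nu$ satisfies $\Phi(X)\le\log Z-D_{\mathrm{KL}}(\nu\|\mu)$. Every $\nu$ is the law of such a guide for which equality holds.*

*(ii) For every guide $Y$ there is a law $\nu$ with marginals $\mathbb E_LY_a$ and $D_{\mathrm{KL}}(\nu\|\mu)\le\log Z-\Phi(Y)$.*

*Proof.* Among $\{0,1\}$-valued variables $I$ of mean $p$, the quantity $\mathbb E[L_aI]$ is largest for $I=\mathbf 1\{L_a>-\operatorname{logit}p\}$. Its value is then $\int_{1-p}^1\operatorname{logit}y\,dy$, which is the binary entropy $H(p)$. Apply this conditionally on $L_{<a}$. Since $X_{<a}$ is a function of $L_{<a}$ and $H$ is concave,
$$\mathbb E_L[L_aX_a]\le\mathbb E_LH\big(\mathbb P(X_a=1\mid L_{<a})\big)\le\operatorname{Ent}(X_a\mid X_{<a}),$$
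where $\operatorname{Ent}$ is Shannon entropy. Summing over $a$ gives
$$\Phi(X)\le\mathbb E_\nu f+\operatorname{Ent}(\nu)=\log Z-D_{\mathrm{KL}}(\nu\|\mu).$$
Equality holds for the guide defined recursively by $X_a=\mathbf 1\{L_a>-\operatorname{logit}\nu(\sigma_a=1\mid\sigma_{<a}=X_{<a})\}$, whose law is $\nu$. This proves (i).

For (ii), let $X^y_a=\mathbf 1\{Y_a>y\}$, and let $\nu^y$ be the law of $X^y$. We have $Y_a=\int_0^1X_a^y\,dy$ and $|Y_i-Y_j|=\int_0^1|X_i^y-X_j^y|\,dy$. Hence $\Phi(Y)=\int_0^1\Phi(X^y)\,dy$. Take $\nu=\int_0^1\nu^y\,dy$, and use (i) and the convexity of KL divergence. □

We write $X^\star$ for the guide given by (i) for $\nu=\mu$. It satisfies $\Phi(X^\star)=\log Z$.

**Claim 3.** *If $\mu=e^f/Z$ and $\mu'=e^{f'}/Z'$, then for every law $\nu$,*
$$D_{\mathrm{KL}}(\nu\|\mu)\le D_{\mathrm{KL}}(\nu\|\mu')+\operatorname{osc}(f'-f),$$
*where $\operatorname{osc}$ denotes the maximum minus the minimum.*

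*Proof.* The difference of the two divergences is $\mathbb E_\nu(f'-f)-\log\mathbb E_\mu e^{f'-f}$. The first term is at most $\max(f'-f)$, and the logarithm is at least $\min(f'-f)$. □

### A.2 Proof of Proposition 1

By Claim 1, the proposition is the case $S=\emptyset$ of the following statement.

**Claim 4.** *Fix $S\subseteq\mathcal A$, and let $\mu$ be the law of $(\sigma_a)_{a\notin S}$ given $\mathcal H$ and $(\sigma_a)_{a\in S}$. For every random law $\nu$ on the same coordinates,*
$$\sum_{a\notin S}\big(\mathbb E|\nu_a-\mu_a|\big)^2\le\mathbb E\,D_{\mathrm{KL}}(\nu\|\mu).$$

*Proof.* For binary values, $-J|\sigma_a-\sigma_{a'}|=J\sigma_a(2\sigma_{a'}-1)-J\sigma_{a'}$. So $\mu$ is a ferromagnet, in which each reported order between $a\notin S$ and $a'\in S$ adds $J(2\sigma_{a'}-1)$ to the field of $a$.

Fix a realization of $(\mu,\nu)$. Let $X$ be a guide with law $\nu$ that attains equality in Claim 2(i). The coordinatewise maximum $X^+=X\vee X^\star$ and minimum $X^-=X\wedge X^\star$ are also guides. They satisfy $X^++X^-=X+X^\star$. By submodularity of $|y_i-y_j|$, they also satisfy
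$$|(DX^+)_e|+|(DX^-)_e|\le|(DX)_e|+|(DX^\star)_e|.$$
Therefore
$$\Phi(X^+)+\Phi(X^-)\ge\Phi(X)+\Phi(X^\star)=2\log Z-D_{\mathrm{KL}}(\nu\|\mu).\tag{5}$$

Let $w$ be a deterministic vector with nonnegative entries. Claim 2(i), applied with the fields shifted by $\pm w$, gives
$$\Phi(X^\pm)\pm\mathbb E_L[w\cdot X^\pm]\le\log Z+\log\mathbb E_\mu e^{\pm w\cdot\sigma}.$$
Add these two inequalities and use (5). Since $\mathbb E_L(X_a^+-X_a^-)=\mathbb E_L|X_a-X_a^\star|\ge|\nu_a-\mu_a|$, we obtain
$$\sum_aw_a|\nu_a-\mu_a|\le D_{\mathrm{KL}}(\nu\|\mu)+\log\mathbb E_\mu e^{w\cdot\sigma}+\log\mathbb E_\mu e^{-w\cdot\sigma}.$$

Now take expectations. The average of $\mu$ is the prior, under which the coordinates are independent. By Jensen's inequality and Hoeffding's lemma, the last two terms contribute at most
$$\log\mathbb Ee^{w\cdot\sigma}+\log\mathbb Ee^{-w\cdot\sigma}\le\|w\|_2^2/4.$$
With $\delta_a=\mathbb E|\nu_a-\mu_a|$, this reads $w\cdot\delta\le\mathbb E D_{\mathrm{KL}}(\nu\|\mu)+\|w\|_2^2/4$. Choosing $w=2\delta$ proves the claim. □

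### A.3 Proof of Theorem 1

#### A.3.1 Value of the Iterates

Write $\langle A,A'\rangle=\mathbb E_L[A\cdot A']$ and $\langle Y,Y'\rangle_R=\mathbb E_L\sum_aR_aY_aY_a'$, with associated seminorms $\|\cdot\|$ and $\|\cdot\|_R$. Note that $\sum_aR_a=2R$ and $\|DY\|^2\le2\|Y\|_R^2$. The next claim is the standard primal–dual estimate, written out for our objective.

**Claim 5.** *For every ferromagnet, Algorithm 1 produces a guide $\bar Y$ with $\log Z-\Phi(\bar Y)\le\omega R/r$. As a function of $L$, $\bar Y_a$ is determined by the fields and reported orders of the agents within distance $r-1$ of $a$.*

*Proof.* Each update of $Y_a$ is a function of $L_{\le a}$, so all iterates are guides. The function $Y_a^1$ uses only $b_a$ and $R_a$, and each later round reaches one step further. This proves the second statement.

Let $\mathcal L(Y,W)=\langle c,Y\rangle-\langle W,DY\rangle$, where $W$ ranges over functions of $L$ with values in $[-1,1]^{E^+}$. Then $\Phi(Y)=J\min_W\mathcal L(Y,W)$. Clipping is a projection onto an interval, so for every guide $Y$ and every such $W$,
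$$\begin{aligned}\langle c,Y-Y^{k+1}\rangle-\langle W^k,D(Y-Y^{k+1})\rangle&\le2\langle Y^{k+1}-Y^k,Y-Y^{k+1}\rangle_R,\\ \langle D(2Y^{k+1}-Y^k),W-W^{k+1}\rangle&\le\langle W^{k+1}-W^k,W-W^{k+1}\rangle.\end{aligned}$$
In the first line, the conditional expectation drops out because $Y_a-Y_a^{k+1}$ is a function of $L_{\le a}$. Agents with $R_a=0$ contribute nonpositive terms on the left and zero on the right.

Define a symmetric bilinear form on pairs by
$$Q\big((Y,W),(Y',W')\big)=2\langle Y,Y'\rangle_R+\langle W,W'\rangle-\langle W,DY'\rangle-\langle W',DY\rangle.$$
For $z=(Y,W)$, put $\|z\|_Q^2=Q(z,z)$. Then $\|z\|_Q^2\ge\|DY-W\|^2\ge0$. With $z^k=(Y^k,W^k)$, adding the two inequalities above and rearranging gives
$$\mathcal L(Y,W^{k+1})-\mathcal L(Y^{k+1},W)\le Q(z^{k+1}-z^k,z-z^{k+1})\le\tfrac12\big(\|z-z^k\|_Q^2-\|z-z^{k+1}\|_Q^2\big).$$
The starting point satisfies $\|z-z^0\|_Q^2\le R+R+2R=4R$. Averaging over $k$, with $\bar W=\frac1r\sum_{k=1}^rW^k$, we get
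$$\mathcal L(Y,\bar W)-\mathcal L(\bar Y,W)\le2R/r.$$
Take $Y=X^\star$ and $W=\operatorname{sgn}(D\bar Y)$. Then $J\mathcal L(Y,\bar W)\ge\log Z$ and $J\mathcal L(\bar Y,W)=\Phi(\bar Y)$. Since $2J=\omega$, the claim follows. □

#### A.3.2 Putting the Bounds Together

*Proof of Theorem 1(a).* The field $b_a$ depends only on the orders of $a$, so the scores are $r$-local by Claim 5. By Claims 2(ii) and 5, they are the marginals of a law $\nu$ with $D_{\mathrm{KL}}(\nu\|\mu)\le\omega R/r$. Since $\mathbb ER=\xi|E|$, Proposition 1 gives the first bound.

For (3), note that $\pi_a^{[r]}=\mathbb E[\pi_a\mid\mathcal H_r(a)]$. Hence $\mathbb E(\pi_a^{[r]}-\pi_a)^2\le\mathbb E(s_a-\pi_a)^2\le\mathbb E|s_a-\pi_a|$. The last inequality in (3) is Cauchy–Schwarz. □

*Proof of Theorem 1(b).* Under (A2), the outcomes of the orders of $a$ are i.i.d. given $\sigma_a$, and their two possible means differ by at least $g$. For $a\in S$, let $s_a\in\{0,1\}$ be the value of $\sigma_a$ whose mean is nearer to $R_a/d_a$. Jensen's and Hoeffding's inequalities give
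$$\mathbb E|s_a-\pi_a|\le\mathbb P(s_a\ne\sigma_a)\le e^{-g^2d_a/2}.\tag{6}$$

Let $\mu$ be the ferromagnet of Claim 4. Let $\mu'$ be the same ferromagnet with $s_a$ in place of $\sigma_a$ for each $a\in S$. Both have the reported orders in $E_S$ as their edges. A wrong guess changes one field by $\omega$ for each reported order from that agent to $\mathcal A\setminus S$. So their exponents satisfy
$$\operatorname{osc}(f'-f)\le\omega\sum_{a\in S}d_a\mathbf 1\{s_a\ne\sigma_a\}.$$

For $a\notin S$, let $s_a$ be the output of Algorithm 1 on $\mu'$. The field of $a$ in $\mu'$ is $2$-local, so these scores are $(r+1)$-local. By Claims 2(ii), 3 and 5, they are the marginals of a law $\nu$ with
$$\mathbb ED_{\mathrm{KL}}(\nu\|\mu)\le\frac{\omega\xi|E_S|}{r}+\omega\sum_{a\in S}d_ae^{-g^2d_a/2}.$$
Since $\pi_a=\mathbb E[\mu_a\mid\mathcal H]$, we have $\mathbb E|s_a-\pi_a|\le\mathbb E|s_a-\mu_a|$. Claim 4 and (6) now give (4).

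Finally, take $S=\{a:d_a>4g^{-2}\log r\}$. Then $|E_S|\le2Ng^{-2}\log r$. For $a\in S$,
$$d_ae^{-g^2d_a/2}\le\frac1r\,d_ae^{-g^2d_a/4}\le\frac4{eg^2r}.$$
For $r\ge2$, the right side of (4) is therefore at most $5(1+\omega)N\log r/(g^2r)$. Cauchy–Schwarz completes the proof. □

*Proof of Corollary 1.* The algorithm is run on a ferromagnet $\mu'$ with at most $R+k$ edges, whose value of $\omega$ exceeds the true one by at most $4\eta$. We pass from the true log-posterior to that of $\mu'$ in two steps. Each flipped outcome adds $\pm\operatorname{logit}\rho(x_i,x_j)$, which has oscillation $\kappa$. Changing the parameters then alters each of the $N+|E|$ terms by a function of oscillation at most $2\eta$. Now apply Claims 2(ii), 3, 4 and 5. □

### A.4 Proof of Theorem 2

#### A.4.1 Tree-Like Neighborhoods

Suppose that the orders in $\mathcal H_{2t}(a)$ form a tree. The BP recursion then sums out the types of this tree from the leaves inward, starting from the prior. Its output is $\pi_a^{[2t]}$ for a customer and $\pi_a^{[2t-1]}$ for a driver. The quantity $\mathbb E(\pi_a^{[r]}-\pi_a)^2$ is nonincreasing in $r$, and every other agent contributes error at most $1$. So (3) proves part (a).

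#### A.4.2 The Limiting Tree

We now consider random matching. Let $\mathcal T$ be the following random tree, in which the two sides alternate. The side and the order count $d_o$ of the root $o$ have the limiting law. Every other vertex independently has $k$ children with probability proportional to $(k+1)\,\mathbb P(d_o=k+1,\ o\text{ is on that vertex's side})$. These offspring laws have finite means, because $\mathbb Ed_o^2<\infty$.

We use the standard local convergence of configuration models [van der Hofstad, 2024]: for each fixed radius, the neighborhood of a uniformly chosen agent converges in law to that of $o$ in $\mathcal T$. The bipartite case has the same proof, which reveals the matching one slot at a time.

Generate types and outcomes on $\mathcal T$ according to the model. All posteriors are conditional on the shape of the tree. By martingale convergence, $\pi_a^{[r]}$ converges to the posterior $\pi_a^{[\infty]}$ given all outcomes. In the finite markets $\lambda$ is bounded, and (3) gives
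$$\frac1N\sum_a\mathbb E\big|\pi_a^{[r]}-\pi_a\big|\le(\omega\lambda/r)^{1/4}.\tag{7}$$
Replacing $\pi_a$ by $\pi_a^{[r]}$ in $\mathrm{err}_t$ thus changes it by at most $2(\omega\lambda/r)^{1/4}$. The result is the average of a bounded function of a finite neighborhood. Letting $N\to\infty$ and then $r\to\infty$ shows that $\varepsilon_t$ exists and that
$$\varepsilon_t=\mathbb E\big(s_o^{\mathrm{BP}(t)}-\pi_o^{[\infty]}\big)^2\le\mathbb E\big(\pi_o^{[2t-1]}-\pi_o^{[\infty]}\big)^2.\tag{8}$$

Put $\theta=\tanh(\omega/4)$.

**Claim 6.** *There is a constant $B=B(\alpha,\beta,\gamma)$ such that the following hold for the posterior on a locally finite tree, given any set of outcomes.*

*(i) Observing an order between $a$ and $k$, together with outcomes in the subtree behind $k$, affects the rest of the tree only by shifting the field of $a$. The shift is at most $B$ in absolute value. It is a $B$-Lipschitz function of the posterior of $\sigma_k$ given the observed outcomes in that subtree.*

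*(ii) The derivative of $\mathbb P(\sigma_a=1)$ in the field of $a'$ is $\operatorname{Cov}(\sigma_a,\sigma_{a'})$, and $0\le\operatorname{Cov}(\sigma_a,\sigma_{a'})\le\theta^{\operatorname{dist}(a,a')}$.*

*(iii) Shifting the field of $a$ or of $a'$ by $y$ changes $\operatorname{Cov}(\sigma_a,\sigma_{a'})$ by a factor of at most $e^{|y|}$.*

*Proof.* (i) Suppose that $a$ is a customer, and let $q$ be the posterior probability that $k$ is strategic given the subtree. The shift is $\log(\Lambda_e(1,q)/\Lambda_e(0,q))$. This is bounded and Lipschitz in $q$, because $\Lambda_e$ is bilinear and bounded away from zero on $[0,1]^2$. Drivers are symmetric. In particular, infinite subtrees act as fields, so it suffices to prove (ii) and (iii) on finite trees.

(ii) The derivative formula follows by differentiating (1). Root the tree at $a$. A child with log-odds $y$ in its own subtree adds $\log\frac{e^y+e^{-J}}{e^{y-J}+1}$ to the log-odds of its parent if their order is reported, and a constant otherwise. The derivative of this function is $\operatorname{logit}^{-1}(y+J)-\operatorname{logit}^{-1}(y-J)$, which lies in $[0,\theta]$. Apply the chain rule along the path from $a'$ to $a$.

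(iii) The covariance equals $P_{11}P_{00}-P_{10}P_{01}$, where $P$ is the joint law of the pair. The shift multiplies this by $e^y/z^2$, where the normalizer $z$ lies between $1$ and $e^y$. □

#### A.4.3 Summability of Covariances

A *branch* is a tree distributed as the subtree below a non-root vertex of $\mathcal T$. There are two laws of branches, one for each side of the top vertex. On $\mathcal T$ or on a branch, let $K(a,a')$ be the covariance of $\sigma_a$ and $\sigma_{a'}$ given all outcomes of that tree.

**Claim 7.** *There is $A<\infty$ such that a branch of either side, with top vertex $o$, satisfies $\mathbb E\sum_a\operatorname{ch}(a)K(o,a)\le A$. Here $\operatorname{ch}(a)$ is the number of children of $a$.*

*Proof.* We first show that on $\mathcal T$,
$$\mathbb E\Big[d_o\sum_ad_aK(o,a)\Big]\le\tfrac14\mathbb Ed_o^2.\tag{9}$$
In a finite market, the law of total variance gives
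$$\frac1N\sum_{a,a'}d_ad_{a'}\,\mathbb E\big[(\sigma_a-\pi_a)(\sigma_{a'}-\pi_{a'})\mid G\big]=\frac1N\mathbb E\Big[\operatorname{Var}\Big(\sum_ad_a\sigma_a\,\Big|\,\mathcal H\Big)\,\Big|\,G\Big]\le\frac1{4N}\sum_ad_a^2.$$
Every term on the left is nonnegative, because the coordinates of a ferromagnet have nonnegative covariances [Fortuin et al., 1971].

Fix $\ell,M\ge1$. Keep only the pairs at distance at most $\ell$ for which $\mathcal H_\ell(a)$ and $\mathcal H_\ell(a')$ each contain at most $M$ orders. Each agent has at most $M+1$ such partners, and $d_a,d_{a'}\le M$. By (7), replacing $\pi$ with $\pi^{[r]}$ changes the expectation of the truncated sum by at most $2M^2(M+1)(\omega\lambda/r)^{1/4}$. After this replacement, the sum is the average of a bounded function of a finite neighborhood. Letting $N\to\infty$ and then $r\to\infty$ gives (9) with the sum restricted to the kept pairs. Monotone convergence as $M\to\infty$, and then as $\ell\to\infty$, proves (9).

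Now condition on the side of $o$, weight the law of $\mathcal T$ by $d_o$, and delete a uniformly chosen order at $o$ with everything behind it. What remains is a branch. By Claim 6(i) and (iii), the deletion increases each remaining $K(o,a)$ by a factor of at most $e^B$. Each side holds half of the order slots, so $\mathbb E[d_o\mathbf 1\{o\text{ is on that side}\}]=\mathbb Ed_o/2$. Hence $A=e^B\,\mathbb Ed_o^2/(2\,\mathbb Ed_o)$ suffices. □

#### A.4.4 Contraction

On a branch, let $m^s$ be the posterior of the top vertex given the outcomes in the first $s$ levels, for $s\le\infty$. Let $e_s$ be the larger, over the two sides, of $\mathbb E(m^\infty-m^s)^2$.

**Claim 8.** $\limsup_{s\to\infty}s^{-1}\log e_s\le\log\theta$.

*Proof.* Fix $\ell\ge1$, and take a branch with top vertex $o$. Number its vertices at depth $\ell$ as $k=1,\dots,M$. Then $\mathbb EM<\infty$. Let $\mathcal G_k$ consist of the outcomes in the first $\ell+s$ levels and all outcomes below the vertices $1,\dots,k$. The sequence $P_k=\mathbb P(\sigma_o=1\mid\mathcal G_k)$ is a martingale from $m^{\ell+s}$ to $m^\infty$. Therefore
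$$\mathbb E(m^\infty-m^{\ell+s})^2=\mathbb E\sum_{k=1}^M(P_k-P_{k-1})^2.$$

Let $a$ be the parent of $k$. Remove from $\mathcal G_k$ the order between $a$ and $k$ and all outcomes below $k$. Let $\Gamma_k$ be the covariance of $\sigma_o$ and $\sigma_a$ given what is left. Write $m_k^s$ and $m_k^\infty$ for the posteriors in the branch below $k$.

By Claim 6(i), both $P_{k-1}$ and $P_k$ arise from the reduced posterior by shifting the field of $a$. The two shifts lie in $[-B,B]$ and differ by at most $B|m_k^\infty-m_k^s|$. Claim 6(ii) and (iii) then give
$$|P_k-P_{k-1}|\le Be^B\,\Gamma_k\,|m_k^\infty-m_k^s|.$$
Given the shape of the first $\ell$ levels, $\Gamma_k$ is independent of $(m_k^s,m_k^\infty)$, since they involve disjoint sets of agents and orders. Also $\Gamma_k^2\le\theta^{\ell-1}\Gamma_k$ by Claim 6(ii). Hence
$$\mathbb E(m^\infty-m^{\ell+s})^2\le B^2e^{2B}\theta^{\ell-1}e_s\,\mathbb E\sum_k\Gamma_k.\tag{10}$$

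As $s\to\infty$, $\Gamma_k$ converges almost surely to the covariance given all outcomes other than the removed ones. By Claim 6(i) and (iii), this limit is at most $e^BK(o,a)$. Dominated convergence and Claim 7 give $\limsup_s\mathbb E\sum_k\Gamma_k\le e^BA$.

Thus $e_{s+\ell}\le C\theta^{\ell-1}e_s$ for all sufficiently large $s$, where $C=B^2e^{2B}(e^BA+1)$ does not depend on $\ell$. Iterating along each residue class modulo $\ell$ yields
$$\limsup_{s\to\infty}\frac1s\log e_s\le\frac1\ell\log\big(C\theta^{\ell-1}\big).$$
Letting $\ell\to\infty$ proves the claim. □

*Proof of Theorem 2(b).* The derivation of (10) also applies at the root of $\mathcal T$ with $\ell=1$. Together with (8), it gives $\varepsilon_t\le B^2e^{2B}\,\mathbb E[d_o]\,e_{2t-2}$. Claim 8 completes the proof. □

### A.5 Proof of Theorem 3

Fix a ferromagnet and an integer $T\ge1$, and put $\tau=1/(4\sqrt T)$. In each round $k=0,\dots,T-1$, draw a fresh logistic vector $\tilde L^k$. For each $a$ with $R_a\ge1$, also draw one of its reported orders uniformly, and let $a_k$ be the other endpoint. Let $L^{k,a}$ agree with $L$ in coordinates $1,\dots,a$ and with $\tilde L^k$ in the others. Starting from $Y^0_a=1/2$, define
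$$\begin{aligned}\zeta_a^k(L)&=\operatorname{sgn}\big(Y_a^k(L^{k,a})-Y_{a_k}^k(L^{k,a})\big),\\ Y_a^{k+1}(L)&=\operatorname{clip}_{[0,1]}\Big(Y_a^k(L)+\tau\big(c_a/R_a-\zeta_a^k(L)\big)\Big).\end{aligned}\tag{11}$$
Agents with $R_a=0$ are treated as in Algorithm 1. For every value of the draws, each $Y^k$ is a guide. Let $\bar Y=\frac1T\sum_{k=1}^TY^k$.

**Claim 9.** *In expectation over the draws, $\log Z-\Phi(\bar Y)\le\omega R/\sqrt T$.*

*Proof.* Write $\Phi(Y)/J=\langle c,Y\rangle-V(Y)$, where $V(Y)=\mathbb E_L\sum_e|(DY)_e|$. Let $\bar\zeta^k$ be the mean of $\zeta^k$ over the draws of round $k$. Then
$$R_a\bar\zeta_a^k=\mathbb E_L\big[(D^\top\operatorname{sgn}(DY^k))_a\mid L_{\le a}\big].$$
Put $\Delta=Y^{k+1}-Y^k$. Convexity, the triangle inequality and the projection property give, respectively,
$$\begin{aligned}V(X^\star)&\ge V(Y^k)+\langle\bar\zeta^k,X^\star-Y^k\rangle_R,\\ V(Y^{k+1})&\le V(Y^k)+\mathbb E_L\textstyle\sum_aR_a|\Delta_a|,\\ \langle c,X^\star-Y^{k+1}\rangle&\le\langle\zeta^k+\Delta/\tau,\ X^\star-Y^{k+1}\rangle_R.\end{aligned}$$
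Combining these with $|\zeta_a^k|\le1$, we get
$$\begin{aligned}\frac{\log Z-\Phi(Y^{k+1})}{J}\le{}&\frac{\|X^\star-Y^k\|_R^2-\|X^\star-Y^{k+1}\|_R^2}{2\tau}+\langle\zeta^k-\bar\zeta^k,X^\star-Y^k\rangle_R\\&+\mathbb E_L\sum_aR_a\Big(2|\Delta_a|-\frac{\Delta_a^2}{2\tau}\Big).\end{aligned}$$
The second term has mean zero. The third is at most $4\tau R$, since $2y-y^2/(2\tau)\le2\tau$ for all $y$. The first telescopes, and $\|X^\star-Y^0\|_R^2\le R/2$. Averaging over $k$ and using the concavity of $\Phi$, the expected value of $\log Z-\Phi(\bar Y)$ is at most
$$J\Big(\frac R{4\tau T}+4\tau R\Big)=\frac{\omega R}{\sqrt T}.\qquad\square$$

*Proof of Theorem 3.* Let $s_a$ be the average of $\bar Y_a(L)$ over $T$ independent copies of $L$. The sampling error is at most $1/(2\sqrt T)$ in expectation. Claims 2(ii), 4 and 9 and Cauchy–Schwarz give
$$\frac1N\sum_a\mathbb E|s_a-\pi_a|\le\frac{\sqrt{\omega\lambda}}{T^{1/4}}+\frac1{2\sqrt T}.$$
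This is at most $\varepsilon$ for $T=\lceil16(1+\omega\lambda)^2\varepsilon^{-4}\rceil$.

The fields and the lists of reported orders take time $O(|E|)$ to compute. By (11), one evaluation of $Y_a^{k+1}$ needs three evaluations at round $k$, so the recursion makes $O(3^T)$ calls. Each call reads one coordinate of its argument. The argument is spliced from $L$ and the vectors $\tilde L^k$, and it can be represented by at most $T$ splice points. We draw each random variable when it is first read, and store it. Each agent may use its own independent copy of all the draws, since this leaves $\mathbb E|s_a-\pi_a|$ unchanged. The cost per agent is therefore $3^T\operatorname{poly}(T)$.

Under (A2), use the construction in the proof of Theorem 1(b), with (11) in place of Algorithm 1. By Claim 9, that proof holds with $\sqrt T$ in place of $r$. For $T\ge4$, the average error is then at most
$$\frac1g\sqrt{\frac{5(1+\omega)\log\sqrt T}{\sqrt T}}+\frac1{2\sqrt T}.$$
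This is at most $\varepsilon$ for some $T=O(\varepsilon^{-4}\log^2(1/\varepsilon))$. □
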